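# The Price of Budget Balance in Faithful Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments can make federated learning faithful, but the server cannot in general return the money it collects without spoiling the incentives. We determine how much it must keep, and how much accuracy it loses by keeping less. Consider $K$ agents with $\mu$-strongly convex, $L$-smooth losses, where $\mu<L$, and gradient heterogeneity $\zeta^2$. First, among all randomized, faithful, exactly budget-balanced mechanisms, the least worst-case total excess loss is $(1+o(1))\zeta^2/(2\mu K)$. Excluding one random agent attains this value, so this classical mechanism is asymptotically optimal, including the constant. Second, the tradeoff has a threshold set by smoothness. If the losses have bounded derivatives of orders $2$ through $s$, a surplus of $O(K^{2-s})$ suffices for exact efficiency, whereas a surplus of $o(K^{2-s})$ is asymptotically worth no more than none. Third, for $s=2$, the least worst-case surplus of an efficient mechanism tends to $\frac{\zeta^2}{2}(\frac1\mu-\frac1L)$. All bounds are independent of the model dimension.

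## I. Introduction

### A. Motivation

An agent with atypical data can pull a federated model toward its own optimum, for example by amplifying its gradients. Zhang, Wei, and Berry [1] counter such manipulation with approximate Vickrey–Clarke–Groves (VCG) payments. Their budget requirement is that the server never runs a deficit.

This requirement leaves the size of the surplus open. In a consortium that trains a model for its own use, the surplus is money lost to the members. Each VCG payment is typically of order $1/K$, so the total does not vanish as the federation grows.

**Question 1.** *How much money must a faithful mechanism keep if it outputs the optimal model?*

There is a blunt way to keep nothing. The server discards the data of one agent, runs VCG among the others, and hands the proceeds to the excluded agent. One might expect gentler methods, such as reweighting agents or adding a little noise, to cost less.

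**Question 2.** *Can any faithful mechanism balance its budget more cheaply than by discarding one agent?*

### B. Our Work

We answer both questions for the equally weighted learning problem of [1].

- **Balance costs one agent.** The answer to Question 2 is no, up to a factor $1+O(\log K/K)$. The lower bound covers arbitrary randomized mechanisms. Its leading term is the same for every $L>\mu$, although the cost is zero when $L=\mu$.
- **A smoothness threshold.** The same leading term persists for any surplus of order $o(K^{2-s})$. Conversely, jackknife payments implement the optimal model with surplus $O(K^{2-s})$.
- **The exact limit of rebates.** Under only the smoothness and convexity assumptions of [1], the best rebates reduce the worst-case VCG surplus by an asymptotic fraction of exactly $\mu/L$.

## II. Literature Review

**Faithful Federated Learning.** Following [1], Chakarov *et al.* [2] gave budget-balanced payments against gradient manipulation, and Chen and Wang [3] gave a decentralized payment scheme. *These mechanisms are approximately incentive compatible, and their analyses do not determine the cost of combining exact faithfulness with balance.*

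**Efficient Mechanisms with Small Surplus.** Efficiency, truthfulness, and exact balance are generally incompatible [4], [5], with an exception for quadratics of a common, known curvature [6]. Bailey [7] proposed rebates computed from the other agents' reports. Worst-case optimal rebates are known for identical goods [8], [9]. Related results cover divisible goods with scalar bids [10] and public projects [11]. Our payments apply the higher-order jackknife [12], whose second-order case is Bailey's rebate. The dependence of jackknife bias on smoothness is studied in [13]. *To our knowledge, the optimal surplus for smooth, strongly convex losses was not known.*

**Exactly Balanced Mechanisms.** Paying the surplus to excluded agents goes back to Green and Laffont [4]; randomized versions appear in [14], [15]. Random exclusion is not optimal in general: for allocating one object, it can be beaten [16].

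The closest work is by Nath and Sandholm [17], on finitely many alternatives. They show that deterministic, neutral, truthful, balanced mechanisms must exclude an agent, and they bound the loss of randomized mechanisms that work by exclusion. For unrestricted randomized mechanisms, they give lower bounds with two agents and two alternatives. *Our lower bound makes no structural assumption and is asymptotically exact in the number of agents.*

Our proofs build on three classical tools: the potential function of a truthful mechanism [18], the mixed-derivative test for balance of Laffont and Maskin [19], and Walker's alternating sum over a cube of profiles [5].

## III. System Model and Problem Formulation

### A. Federated Learning Setup

There are $K\ge3$ agents. Agent $k$ privately knows its empirical risk $F_k:\mathbb R^d\to\mathbb R$, where $d\ge1$. Fix $0<\mu<L$ and $M,\zeta>0$, and put $\kappa=L/\mu$.

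**Definition 1 (Loss Classes).** The class $\mathcal F_2$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradients. For an integer $s\ge3$, the class $\mathcal F_s$ consists of the $C^s$ functions $F\in\mathcal F_2$ with $\|\nabla^jF\|\le M$ everywhere for $3\le j\le s$. The norm is that of a multilinear form.

The class $\mathcal F_2$ corresponds to Assumptions 1 and 2 of [1]. For a profile $\mathbf F=(F_1,\dots,F_K)$ and a proper subset $T$ of the agents, define

$$
w^o=\arg\min_w\sum_kF_k(w),\qquad g_k=\nabla F_k(w^o),\qquad V_T=\min_w\sum_{j\notin T}F_j(w).
$$

Let $w_{-k}$ attain $V_{\{k\}}$. We call $\mathbf F\in\mathcal F_s^K$ *admissible* if

$$
\frac1K\sum_k\|g_k\|^2\le\zeta^2 .
$$

Constants denoted by $C$, and those hidden in asymptotic notation, depend only on $s,\mu,L,M,\zeta$.

### B. Mechanism Design

A mechanism assigns to each profile in $\mathcal F_s^K$ a random model $w(\mathbf F)$ with finite second moment, and expected payments $P_k(\mathbf F)$ to the server. We assume that the law of the model and the payments are Borel measurable on each finite-dimensional family of profiles.

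**Definition 2 (Faithfulness).** A mechanism is *faithful* if, for all $k$, $\mathbf F$, and $F_k'$,

$$
J_k(\mathbf F):=\mathbb E\,F_k(w(\mathbf F))+P_k(\mathbf F)\le \mathbb E\,F_k(w(F_k',\mathbf F_{-k}))+P_k(F_k',\mathbf F_{-k}).
$$

This is exact faithfulness for empirical risks, whereas [1] uses a probably approximate notion. In an iterative protocol, an agent can always behave as if its loss were $F_k'$. Our lower bounds therefore apply to exactly faithful protocols with any amount of communication.

### C. Goals

The *surplus* is $B=\sum_kP_k$. A mechanism is *$b$-balanced* if $0\le B\le b$ on admissible profiles. Its *excess loss* is

$$
\mathcal E=\sup_{\mathbf F\text{ admissible}}\ \mathbb E\sum_k\big[F_k(w(\mathbf F))-F_k(w^o)\big].
$$

It is *efficient* if $\mathcal E=0$. Let $\mathcal E_s^*(K,b)$ be the infimum of $\mathcal E$ over faithful $b$-balanced mechanisms on $\mathcal F_s$. We impose no participation constraint.

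The function $\sum_{j\ne k}F_j$ has gradient $-g_k$ at $w^o$. Strong convexity and smoothness thus give

$$
\|w_{-k}-w^o\|\le\frac{\|g_k\|}{\mu(K-1)},\qquad
\frac{\|g_k\|^2}{2L(K-1)}\le P_k^{\rm VCG}\le\frac{\|g_k\|^2}{2\mu(K-1)},\tag{1}
$$

where $P_k^{\rm VCG}=\sum_{j\ne k}F_j(w^o)-V_{\{k\}}$. Adding any function of $\mathbf F_{-k}$ to this payment preserves faithfulness, because agent $k$ still wants to minimize the total loss. The resulting payments are called *Groves payments*.

## IV. The Cost of Balancing the Budget

### A. What Does Excluding One Agent Cost?

**Definition 3 (Random Exclusion [4], [15]).** Draw $k$ uniformly and output $w_{-k}$. The other agents make their VCG payments for the federation without $k$, and agent $k$ receives the total.

For every draw, this mechanism is faithful and has zero surplus.

**Proposition 1 (Proof in Appendix A).** *Random exclusion satisfies*

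$$
\mathcal E\le\frac{\zeta^2}{2\mu K}\Big(1+\frac{\kappa}{K-1}\Big)^2 .
$$

### B. What Does Balance Imply About the Model?

Let $\mathcal V$ be a finite-dimensional space of smooth functions of at most quadratic growth. For $G\in\mathcal V$, put $u_G(\mathbf F)=\mathbb E\,G(w(\mathbf F))$. Parametrize profiles by

$$
F_k=\lambda A+\theta_k-\bar\theta,\qquad \lambda>0,\quad A,\theta_1,\dots,\theta_K\in\mathcal V,\tag{2}
$$

where a bar denotes an average over agents. Increasing $\lambda$ amplifies the average loss $\lambda A$ and leaves $w^o$ and every $g_k$ unchanged. Write $\partial_{A,G}$ and $\partial_{\theta_k,G}$ for derivatives in the direction $G$.

**Lemma 1 (Amplification Identity; Proof in Appendix B).** *Consider a faithful $b$-balanced mechanism with $\mathcal E<\infty$. For $H,\phi\in\mathcal V$, let*

$$
D_\lambda=\prod_{k=1}^K\Big(\partial_{\theta_k,H}+\frac1{K\lambda}\partial_{A,H}\Big).
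$$

*On any open set of parameters for which (2) is admissible, the following holds in the sense of distributions:*

$$
\partial_\lambda\big(\lambda D_\lambda u_\phi\big)=-\frac1{K\lambda}\,\partial_{A,\phi}D_\lambda B.\tag{3}
$$

The operator $D_\lambda$ differentiates once in every agent's report. Thus $D_\lambda u_\phi$ measures how the model depends on all agents jointly. Under exact balance it scales as $\lambda^{-1}$, whereas for the optimal model it scales as $\lambda^{-K}$. Since $\phi$ is arbitrary, this mismatch constrains the entire distribution of the model.

### C. Can Any Mechanism Do Better?

**Theorem 1 (Proof in Appendix C).** *Let $s\ge2$ and $0<\epsilon\le\min\{1/3,(\kappa-1)/4\}$. Every faithful $b$-balanced mechanism on $\mathcal F_s$ satisfies*

$$
\mathcal E\ge\frac{\zeta^2}{2\mu K}\Big[1-9\epsilon-2e^{-K\epsilon/16}-Cb\big(\epsilon^{-1}+K^{s-2}\big)\Big].\tag{4}
$$

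To see where the constant comes from, give each agent a quadratic loss of curvature close to $\mu$ and a linear tilt of $\pm\zeta$. Reversing one tilt moves $w^o$ by about $2\zeta/(\mu K)$. A cosine with this half-period, evaluated at $w^o$, reveals the parity of all $K$ signs.

The proof uses Lemma 1 to show that a balanced mechanism must erase this signal on average. The cheapest way to do so is to miss the optimum by a quarter-period, namely $\zeta/(\mu K)$. That is the displacement caused by dropping one agent.

Taking $b=0$ and $\epsilon=16\ln K/K$, and using Proposition 1, answers Question 2.

**Corollary 1.** *For every $s\ge2$,*

$$
\mathcal E_s^*(K,0)=\frac{\zeta^2}{2\mu K}\Big(1+O\Big(\frac{\log K}K\Big)\Big).
$$

**Remark 1.** The lower bound requires faithfulness and balance only in expectation, while random exclusion has both for every draw. Also, when $L=\mu$, the losses are quadratics of known curvature and exact balance costs nothing [6]. Any fixed gap between $\mu$ and $L$ therefore brings the full asymptotic cost.

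## V. Efficient Learning with Minimal Surplus

### A. Losses with Lipschitz Gradients

For $s=2$, a rebate can be based on the heterogeneity of the other agents. Output $w^o$ and charge

$$
P_k=P_k^{\rm VCG}-\frac{\sum_{j\ne k}\|\nabla F_j(w_{-k})\|^2}{2L(K-1+\kappa)^2}.\tag{5}
$$

**Theorem 2 (Proof in Appendix D).** *Let $b_K^*$ be the infimum of those $b$ for which an efficient, faithful, $b$-balanced mechanism on $\mathcal F_2$ exists. For $K\ge\kappa+1$,*

$$
\frac{K-1}{K}\cdot\frac{\zeta^2}2\Big(\frac1\mu-\frac1L\Big)\le b_K^*\le\frac K{K-1}\cdot\frac{\zeta^2}2\Big(\frac1\mu-\frac1L+\frac4{\mu(K-1)}\Big).
$$

*The payments (5) achieve the upper bound and run no deficit on any profile.*

Without rebates, the worst-case VCG surplus tends to $\zeta^2/(2\mu)$, since quadratics of curvature $\mu$ attain the upper bound in (1). On ill-conditioned classes, plain VCG is thus already close to optimal among efficient mechanisms.

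### B. Smoother Losses

**Definition 4 (Jackknife Mechanism of Order $s$).** Output $w^o$ and charge

$$
P_k=\sum_{j\ne k}F_j(w^o)+\frac{K-1}K\sum_{r=1}^s(-1)^r\binom sr\operatorname*{avg}_{T\ni k,\ |T|=r}V_T+\beta,\tag{6}
$$

where $\beta$ is a flat fee.

Every $V_T$ in (6) omits agent $k$, so these are Groves payments.

**Theorem 3 (Proof in Appendix E).** *For $s\ge3$ and $K\ge2s$, there is a fee $\beta=O(K^{1-s})$ for which the jackknife mechanism on $\mathcal F_s$ is efficient, faithful, and $b$-balanced with $b=O(K^{2-s})$.*

### C. The Tradeoff between Surplus and Accuracy

Theorem 3, or (1) when $s=2$, gives efficient mechanisms. When the allowed surplus is $o(K^{2-s})$, we instead apply Proposition 1 and Theorem 1, letting first $K\to\infty$ and then $\epsilon\to0$.

**Corollary 2 (Threshold).** *For every $s\ge2$, as $K\to\infty$,*

$$
\mathcal E_s^*(K,b_K)=
\begin{cases}
0,& b_K\ge CK^{2-s},\\[4pt]
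(1+o(1))\dfrac{\zeta^2}{2\mu K},& b_K=o(K^{2-s}).
\end{cases}
$$

In particular, the answer to Question 1 is $\Theta(K^{2-s})$.

**Remark 2.** If surplus and excess loss are counted equally, the same bounds give

$$
\inf_b\big[b+\mathcal E_s^*(K,b)\big]=\Theta\big(\min\{K^{-1},K^{2-s}\}\big).
$$

A large federation should therefore exclude an agent when $s=2$ and use jackknife payments when $s\ge4$. At $s=3$, the two costs have the same order.

## VI. Conclusions

We have shown that exact budget balance in faithful federated learning costs, asymptotically, as much as discarding one agent's data. A surplus avoids this cost only once it reaches an order fixed by the smoothness of the losses.

Three directions remain open. First, we have not determined the tradeoff inside the window $b=\Theta(K^{2-s})$. Second, our lower bounds concern the classes $\mathcal F_s$, and a fixed parametric family such as ridge regression may allow smaller costs. Third, our mechanisms assume exact optimization, and (6) involves $O(K^s)$ training problems. Approximating these payments with the scalability sought in [1] would be useful.

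## Appendix

### A. Proof of Proposition 1

The total loss is $\mu K$-strongly convex, and its gradient at $w_{-k}$ is $\nabla F_k(w_{-k})$. Its excess there is at most $\|\nabla F_k(w_{-k})\|^2/(2\mu K)$. By (1),

$$
\|\nabla F_k(w_{-k})\|\le\Big(1+\frac\kappa{K-1}\Big)\|g_k\|.
$$

Averaging over $k$ proves the claim. ∎

### B. Proof of Lemma 1

The statement is local, so we work on a small product of balls in $\mathcal V^K$ consisting of admissible profiles. Let $\partial_{k,G}$ differentiate agent $k$'s report in the direction $G$. Strong convexity gives

$$
\mathbb E\|w-w^o\|^2\le\frac{2\mathcal E}{\mu K},\tag{7}
$$

so each $u_G$ is locally bounded.

By faithfulness, $J_k(\cdot,\mathbf F_{-k})$ is a minimum of affine functions and has supergradient $G\mapsto u_G(\mathbf F)$. Fix a reference report $F_k^0$ in the $k$th ball and put

$$
\tilde J_k(\mathbf F)=J_k(\mathbf F)-J_k(F_k^0,\mathbf F_{-k}).
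$$

This function is measurable, bounded, and Lipschitz in $F_k$. Hence, as distributions,

$$
\partial_{k,G}\tilde J_k=u_G,\qquad\text{and so}\qquad \partial_{k,G}u_{G'}=\partial_{k,G'}u_G.\tag{8}
$$

Choose a basis $(G_m)$ of $\mathcal V$ and write $\sum_kF_k=\sum_m\Sigma_mG_m$. Then

$$
B=\sum_k\tilde J_k-\sum_m\Sigma_mu_{G_m}+\sum_kJ_k(F_k^0,\mathbf F_{-k}).\tag{9}
$$

The last sum is bounded because the other terms are. Each of its summands ignores one agent. Its mixed differences across all $K$ agents therefore vanish, and so do the corresponding distributional derivatives.

Apply $\tilde D=\prod_k\partial_{k,H_k}$ to (9), for arbitrary $H_k\in\mathcal V$. A subscript $-k$ will indicate that the $k$th factor is omitted. By (8), the first sum contributes $\sum_k\tilde D_{-k}u_{H_k}$. Since the $\Sigma_m$ are linear, this cancels the terms in which a derivative falls on some $\Sigma_m$. Thus

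$$
\tilde DB=-\sum_m\Sigma_m\tilde Du_{G_m}.
$$

Now put $D=\prod_j\partial_{j,H}$. Fix $k$, and take $H_k=\phi$ and $H_j=H$ for $j\ne k$. The symmetry in (8) gives

$$
\partial_{k,\phi}D_{-k}B=-\sum_m\Sigma_m\,\partial_{k,G_m}D_{-k}u_\phi .
$$

Apply $\partial_{k,H}$ and average over $k$. With $X=\frac1K\sum_{k,m}\Sigma_m\partial_{k,G_m}$, we obtain

$$
(1+X)Du_\phi=-\frac1K\sum_k\partial_{k,\phi}DB.\tag{10}
$$

The parametrization (2) is a submersion, so (10) pulls back to the parameters. By the chain rule, $D$ becomes $D_\lambda$, $X$ becomes $\lambda\partial_\lambda$, and $\sum_k\partial_{k,\phi}$ becomes $\lambda^{-1}\partial_{A,\phi}$. This yields (3). ∎

### C. Proof of Theorem 1

We may assume $\mathcal E<\infty$. For a complex measure, $\|\cdot\|_1$ denotes total variation. Integrable functions are identified with measures.

**Step 1: A test function for one agent.** Put $h=(1-\epsilon)\zeta$ and

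$$
\rho=\frac{1-\epsilon}2(\delta_{-h}+\delta_h)+\epsilon\,\mathrm{Unif}[-h,h].
$$

The function $(1-\epsilon)\cos y+\epsilon\sin(y)/y$ has a zero $y\in(\pi/2,\pi)$. At this zero,

$$
y-\frac\pi2\le\tan\Big(y-\frac\pi2\Big)=\frac{\epsilon}{(1-\epsilon)y}\le\epsilon .
$$

Set $\nu=y/h$. Then $\int e^{-i\nu t}\rho(dt)=0$ and $\nu h<2$. Define

$$
\xi(t)=\int_{(-\infty,t]}e^{-i\nu r}\rho(dr).
$$

Since $\xi(t)$ is also minus the integral over $(t,\infty)$, it vanishes outside $[-h,h]$ and satisfies $|\xi|\le1/2$. Hence $\|\xi\|_1\le h$. Moreover, $\xi'=e^{-i\nu t}\rho$, and integration by parts gives $\int i\nu e^{i\nu t}\xi(t)\,dt=-1$.

For $p>0$ and $z\in\mathbb C$, we have $|p+z|\le p+\operatorname{Re}z+|z|^2/(2p)$. Therefore, for $0\le\eta\le\epsilon/8$,

$$
\begin{aligned}
\|\xi'+i\eta\nu\xi\|_1
&=1-\epsilon+\int_{-h}^h\Big|\frac\epsilon{2h}+i\eta\nu e^{i\nu t}\xi(t)\Big|\,dt\\
&\le1-\eta+\frac{\eta^2\nu^2h^2}{2\epsilon}\le1-\frac{3\eta}4 .
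\end{aligned}\tag{11}
$$

**Step 2: The hard profiles.** Set

$$
c=(1+2\epsilon)\mu,\qquad \omega=Kc\nu,\qquad \lambda_0=(1-\epsilon/8)^{-1}\le\tfrac{24}{23}.
$$

Let $\alpha$ be the minimum of $\epsilon\mu\omega^{-2}$ and the numbers $\frac M2\omega^{-j}$ for $3\le j\le s$. Since $\omega\le5\mu K/\zeta$,

$$
\frac1{K^2\alpha}\le C\big(\epsilon^{-1}+K^{s-2}\big).\tag{12}
$$

Let $w_1$ be the first coordinate of $w$, and let $\mathcal V=\operatorname{span}\{\|w\|^2,w_1,\cos\omega w_1,\sin\omega w_1\}$. In (2), take

$$
A=\frac c2\|w\|^2-(\tau+\bar t)w_1+a_1\cos\omega w_1+a_2\sin\omega w_1,\qquad \theta_k=-t_kw_1,
$$

with $1\le\lambda\le\lambda_0$, $\|a\|\le\alpha$, $|\tau|\le4h$, and $|t_k|\le h$. These profiles satisfy every constraint strictly:

- The Hessian eigenvalues lie between $(1+\epsilon)\mu$ and $\lambda_0(1+3\epsilon)\mu<(1+4\epsilon)\mu\le L$.
- The derivatives of orders $3,\dots,s$ have norm at most $\lambda_0M/2<M$.
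- The heterogeneity is $\frac1K\sum_k(t_k-\bar t)^2\le h^2<\zeta^2$.

Put $x=(\tau+\bar t)/c$. The first-order condition for $w^o$ gives

$$
\omega|w_1^o-x|\le\alpha\omega^2/c<\epsilon .
$$

By compactness, admissibility and the bound $\omega|w_1^o-x|<\epsilon$ persist under all sufficiently small perturbations of $(A,\theta)$ in $\mathcal V^{K+1}$.

**Step 3: Smoothing.** Convolve $\mathbb E\,e^{i\omega w_1}$ and $B$ in the variables $(A,\theta)$ with a smooth probability density of sufficiently small support. Call the results $U$ and $\tilde B$. Near the hard profiles they are smooth in $(A,\theta)$, with derivatives bounded uniformly in $\lambda$. They satisfy $|U|\le1$ and $|\tilde B|\le b$.

The coefficients of (3) depend only on $\lambda$, so convolution preserves that identity. Apply it with $H=-w_1$, once for $\phi=\cos\omega w_1$ and once for $\phi=\sin\omega w_1$.

On our family, $\partial_\tau=\partial_{A,H}$ and $\partial_{t_k}=\partial_{\theta_k,H}+\frac1K\partial_{A,H}$. With $\eta=1-1/\lambda\in[0,\epsilon/8]$, we get

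$$
\partial_\lambda(\lambda D_\lambda U)=-\frac{\partial_{a_1}+i\partial_{a_2}}{K\lambda}D_\lambda\tilde B,\qquad
D_\lambda=\prod_k\Big(\partial_{t_k}-\frac\eta K\partial_\tau\Big).\tag{13}
$$

For each $(a,\tau,t)$, this holds as an identity of distributions in $\lambda$.

**Step 4: A test function for the federation.** Let $\psi$ be the uniform density on the disc $\|a\|\le\alpha$. Then $\|(\partial_{a_1}+i\partial_{a_2})\psi\|_1=2/\alpha$.

Let $\chi$ be the density of a sum of $K$ independent uniform variables on $[-4h/K,4h/K]$. Differentiating $j$ distinct convolution factors shows that $\|\chi^{(j)}\|_1\le(K/(4h))^j$ for $0\le j\le K$. Define

$$
\Xi(a,\tau,t)=\psi(a)\,e^{-iK\nu\tau}\chi(\tau)\prod_k\xi(t_k).
$$

Expanding $D_\lambda$ over subsets $T$ of the agents gives

$$
D_\lambda\Xi=\psi\,e^{-iK\nu\tau}\sum_T\Big(-\frac\eta K\Big)^{|T|}\chi^{(|T|)}(\tau)\prod_{k\in T}\xi(t_k)\prod_{k\notin T}(\xi'+i\eta\nu\xi)(t_k).
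$$

By (11) and the binomial theorem,

$$
\|D_\lambda\Xi\|_1\le\Big(\frac\eta4+1-\frac{3\eta}4\Big)^K\le e^{-K\eta/2}.\tag{14}
$$

As $\lambda\downarrow1$, this measure converges in total variation to

$$
D_1\Xi=e^{-i\omega x}\,\mathbb Q,\qquad \mathbb Q=\psi\otimes\chi\otimes\rho^{\otimes K},\tag{15}
$$

where $\mathbb Q$ is a probability measure.

**Step 5: The consequence of balance.** Put $Q(\lambda)=\lambda\int U\,d(D_\lambda\Xi)$. Integrate (13) against $\Xi$ and move the derivatives in $(a,\tau,t)$ onto $\Xi$. Using (14), with $\psi$ replaced by its derivative, we find that the distributional derivative of $Q$ satisfies

$$
|Q'(\lambda)|\le\frac{2b}{K\lambda\alpha}e^{-K\eta/2}.
$$

Thus $Q$ agrees almost everywhere with a Lipschitz function $\tilde Q$ on $[1,\lambda_0]$. By (14), $|\tilde Q(\lambda_0)|\le\lambda_0e^{-K\epsilon/16}$. Since $d\lambda=\lambda^2d\eta$,

$$
|\tilde Q(1)|\le\lambda_0e^{-K\epsilon/16}+\frac{4\lambda_0b}{K^2\alpha}.\tag{16}
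$$

**Step 6: The consequence of accuracy.** For all real $z$,

$$
\cos z\ge\frac\pi4-\frac{z^2}\pi .
$$

Indeed, the difference is even, decreases on $[0,\pi/2]$, increases afterward, and vanishes at $\pi/2$.

By (7) and Step 2, every profile that enters the average $U(\lambda,a,\tau,t)$ satisfies

$$
\mathbb E\cos\big(\omega(w_1-x)\big)\ge\mathbb E\cos\big(\omega(w_1-w_1^o)\big)-\epsilon\ge\frac\pi4-\frac{2\omega^2\mathcal E}{\pi\mu K}-\epsilon .
$$

The right side is therefore a lower bound on $\operatorname{Re}(Ue^{-i\omega x})$ for every $\lambda$. By (15), it is also a lower bound on $\operatorname{Re}\tilde Q(1)$. Comparing with (16) yields

$$
\mathcal E\ge\frac{\pi^2\mu K}{8\omega^2}\Big[1-\frac{4\epsilon}\pi-2e^{-K\epsilon/16}-\frac{7b}{K^2\alpha}\Big].
$$

Finally,

$$
\frac{\pi^2\mu K}{8\omega^2}=\frac{\zeta^2}{2\mu K}\Big(\frac h\zeta\Big)^2\Big(\frac\mu c\Big)^2\Big(\frac\pi{2y}\Big)^2 .
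$$

The product of the three squares lies between $1-(6+4/\pi)\epsilon$ and $1$. Since $6+8/\pi<9$, inequality (12) now gives (4). ∎

### D. Proof of Theorem 2

**Upper bound.** The rebate in (5) does not depend on $F_k$, so the mechanism is faithful. Put $\Gamma=\sum_k\|g_k\|^2$. By (1),

$$
\|\nabla F_j(w_{-k})-g_j\|\le\frac{\kappa\|g_k\|}{K-1}.
$$

The triangle inequality in $\ell^2$, taken over ordered pairs $j\ne k$, gives

$$
\frac{(K-1-\kappa)^2}{K-1}\,\Gamma\le\sum_k\sum_{j\ne k}\|\nabla F_j(w_{-k})\|^2\le\frac{(K-1+\kappa)^2}{K-1}\,\Gamma .
$$

The total rebate therefore lies between $\big(1-\frac{4\kappa}{K-1}\big)\frac\Gamma{2L(K-1)}$ and $\frac\Gamma{2L(K-1)}$. Together with (1), this shows that

$$
0\le B\le\frac\Gamma{2(K-1)}\Big(\frac1\mu-\frac1L+\frac4{\mu(K-1)}\Big).
$$

On admissible profiles, $\Gamma\le K\zeta^2$.

**Lower bound.** For $j\in\mathbb Z$, let $y_j=\zeta(1-2j/K)$ and define

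$$
p(y)=\frac{(-1)^j}2\Big(\frac{\zeta^2}{K^2}-(y-y_j)^2\Big)\qquad\text{for }|y-y_j|\le\frac\zeta K .
$$

Then $p$ is $C^1$, with $|p''|=1$ away from the junctions. Let $f$ be the convex conjugate of

$$
f^*(y)=\frac14\Big(\frac1\mu+\frac1L\Big)y^2+\frac12\Big(\frac1\mu-\frac1L\Big)p(y).
$$

The function $f^*$ is $1/L$-strongly convex and $1/\mu$-smooth, so $f$ is $\mu$-strongly convex and $L$-smooth. For $\sigma\in[-1,1]^K$, take

$$
F_k(w)=f(w_1)-\zeta\sigma_kw_1+\frac\mu2\sum_{l\ge2}w_l^2 .
$$

These profiles are admissible, because $\|g_k\|=\zeta|\sigma_k-\bar\sigma|$. Their optimal value is $V_\emptyset=-Kf^*(\zeta\bar\sigma)$.

For an efficient faithful mechanism, $J_k$ and $V_\emptyset$ are concave in $\sigma_k$ with the same supergradient $-\zeta w_1^o$. Hence $J_k-V_\emptyset$ does not depend on $\sigma_k$. Also,

$$
B=(K-1)V_\emptyset+\sum_k(J_k-V_\emptyset).
$$

Multiply by $\prod_k\sigma_k$ and average over $\{-1,1\}^K$. The last sum contributes zero. So does the quadratic part of $f^*$, because $K\ge3$. At these vertices, $p(\zeta\bar\sigma)=\frac{\zeta^2}{2K^2}\prod_k\sigma_k$. Therefore

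$$
\Big|\operatorname*{avg}_\sigma B\prod_k\sigma_k\Big|=\frac{K-1}K\cdot\frac{\zeta^2}4\Big(\frac1\mu-\frac1L\Big).
$$

If $0\le B\le b$, the left side is at most $b/2$. ∎

### E. Proof of Theorem 3

Efficiency and faithfulness hold by construction. With $\beta=0$, summing (6) gives

$$
B=(K-1)\operatorname*{avg}_{|S|=s}\Delta_S,\qquad \Delta_S=\sum_{T\subseteq S}(-1)^{|T|}V_T .\tag{17}
$$

Fix an admissible profile and a set $S$ of size $s$. For $z\in[0,1]^S$, let

$$
\Phi_z=\sum_kF_k-\sum_{k\in S}z_kF_k .
$$

Denote its minimizer by $w(z)$ and its minimum by $v(z)$, and put $R=(\nabla^2\Phi_z(w(z)))^{-1}$. Since $K\ge2s$, the function $\Phi_z$ is $\mu K/2$-strongly convex. Hence

$$
\|R\|\le\frac2{\mu K},\qquad \|w(z)-w^o\|\le\frac2{\mu K}\sum_{k\in S}\|g_k\|\le\frac{2\zeta}\mu .\tag{18}
$$

By the implicit function theorem, $w(z)$ is $C^{s-1}$ and $v$ is $C^s$. With all derivatives of losses evaluated at $w(z)$,

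$$
\partial_jw=R\nabla F_j,\qquad \partial_kv=-F_k(w(z)),\qquad \partial_j\partial_kv=-\nabla F_k^{\top}R\,\nabla F_j .
$$

Writing $\partial_T=\prod_{k\in T}\partial_k$, we have $\Delta_S=(-1)^s\int_{[0,1]^S}\partial_Sv\,dz$.

**Claim.** *For $T\subseteq S$ with $|T|\ge2$, the derivative $\partial_Tv$ is a signed sum of tensor contractions along trees. The number of terms depends only on $|T|$, and each tree has the following form:*

- *Each edge carries $R$.*
- *Each $k\in T$ labels exactly one vertex, which carries $\nabla^mF_k$, where $m$ is its degree.*
- *Each unlabeled vertex has degree $m\ge3$ and carries $\nabla^m\Phi_z$.*

The case $|T|=2$ is displayed above. For the induction step, differentiate in $z_j$ with $j\notin T$. Differentiating a vertex through $w(z)$ attaches a leaf labeled $j$. The explicit dependence of an unlabeled vertex on $z_j$ turns it into a vertex labeled $j$, with a minus sign. An edge is subdivided according to

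$$
\partial_jR=R\,\nabla^2F_j\,R-R\,\nabla^3\Phi_z[R\nabla F_j]\,R .
$$

Each operation preserves the stated form. All leaves are labeled, so every degree is at most $|T|$ and all required derivatives exist. This proves the claim.

For $T=S$, a tree has $n\le s-2$ unlabeled vertices and $s+n-1$ edges. Contracting leaves one at a time bounds its value by the product of the norms of its tensors. By (18), this product is at most

$$
\Big(\frac2{\mu K}\Big)^{s+n-1}(KM)^n\prod_{k\in S}\big(\|g_k\|+C_0\big),\qquad C_0=2\kappa\zeta+L+M .
$$

Thus $|\Delta_S|\le CK^{1-s}\prod_{k\in S}(\|g_k\|+C_0)$. By Maclaurin's inequality, the average of the product over $S$ is at most

$$
\Big(\frac1K\sum_k\|g_k\|+C_0\Big)^s\le(\zeta+C_0)^s .
$$

Equation (17) now gives $|B|\le C_1K^{2-s}$ for a constant $C_1$. Choosing $\beta=C_1K^{1-s}$ yields $0\le B\le2C_1K^{2-s}$. ∎

## References

[1] M. Zhang, E. Wei, and R. Berry, "Faithful edge federated learning: Scalability and privacy," arXiv:2106.15905, 2021.

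[2] D. Chakarov, N. Tsoy, K. Minchev, and N. Konstantinov, "Incentivizing truthful collaboration in heterogeneous federated learning," arXiv:2412.00980, 2024.

[3] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

[4] J. Green and J.-J. Laffont, *Incentives in Public Decision-Making*. North-Holland, 1979.

[5] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, 1980.

[6] T. Groves and M. Loeb, "Incentives and public inputs," *J. Public Econ.*, 1975.

[7] M. J. Bailey, "The demand revealing process: To distribute the surplus," *Public Choice*, 1997.

[8] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games Econ. Behav.*, 2009.

[9] H. Moulin, "Almost budget-balanced VCG mechanisms to assign multiple objects," *J. Econ. Theory*, 2009.

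[10] D. Thirumulanathan, H. Vinay, S. Bhashyam, and R. Sundaresan, "Almost budget balanced mechanisms with scalar bids for allocation of a divisible good," *Eur. J. Oper. Res.*, 2017.

[11] M. Guo, "Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof," arXiv:2610.10995, 2026.

[12] W. R. Schucany, H. L. Gray, and D. B. Owen, "On bias reduction in estimation," *J. Amer. Statist. Assoc.*, 1971.

[13] J. Jiao and Y. Han, "Bias correction with jackknife, bootstrap, and Taylor series," *IEEE Trans. Inf. Theory*, 2020.

[14] R. Gary-Bobo and T. Jaaidane, "Polling mechanisms and the demand revelation problem," *J. Public Econ.*, 2000.

[15] B. Faltings, "A budget-balanced, incentive-compatible scheme for social choice," in *Agent-Mediated Electronic Commerce VI*, 2004.

[16] Y. Long, D. Mishra, and T. Sharma, "Balanced ranking mechanisms," *Games Econ. Behav.*, 2017.

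[17] S. Nath and T. Sandholm, "Efficiency and budget balance in general quasi-linear domains," arXiv:1610.01443, 2016.

[18] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, 1987.

[19] J.-J. Laffont and E. Maskin, "A differential approach to dominant strategy mechanisms," *Econometrica*, 1980.
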